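# A Short Proof of a Sufficient Condition for Polynomial Distribution-Dependent Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Anthony and Shawe-Taylor that polynomial $X\sigma$-finite dimension implies polynomial distribution-dependent learnability. The proof needs no second sample, permutation argument or tail estimate, and it gives a smaller sample-size.

## 1 Introduction

A hypothesis space of infinite VC dimension may still be learnable when the distribution of the examples is fixed; see [3]. Anthony and Shawe-Taylor [2, Theorem 5.6] found a condition under which polynomially many examples suffice. They proved this by reduction to a distribution-free learning theorem [1, 4], which rests in turn on double sampling.

This note replaces both the reduction and the distribution-free theorem by one count. We bound the number of ways in which error sets can split the sample, from above by Sauer's induction and from below by the binomial theorem. Both bounds are proved in full, each in a paragraph.

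## 2 The learning framework

We use the setting of [2]. Let $(X,\Sigma,\mu)$ be a probability space. A *hypothesis space* $H$ is a set of measurable $\{0,1\}$-valued functions on $X$, which we identify with subsets of $X$. Given a *target* $c\in H$, the *error* of $h$ is $\mathrm{er}_\mu(h)=\mu(h\Delta c)$. For a sample $\mathbf x=(x_1,\dots,x_m)$, let $H[\mathbf x]$ be the set of *consistent* hypotheses, those agreeing with $c$ at every $x_i$. Its *haziness* is

$$\mathrm{haz}_\mu(H[\mathbf x])=\sup\{\mathrm{er}_\mu(h):h\in H[\mathbf x]\}.$$

**Definition 2.1** *The space $H$ is $\mu$-learnable if each pair $\epsilon,\delta\in(0,1)$ has a sufficient sample-size, meaning an integer $m_0$ such that*

$$\mu^m\{\mathbf x:\mathrm{haz}_\mu(H[\mathbf x])\ge\epsilon\}<\delta$$

*for all $m\ge m_0$ and all targets $c\in H$. It is polynomially $\mu$-learnable if $m_0$ can be bounded by a polynomial in $1/\epsilon$ and $\ln(1/\delta)$. It is dd-learnable if it is $\nu$-learnable for every probability measure $\nu$ on $(X,\Sigma)$.*

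We keep the standing assumption of [2] that $H$ is *universally separable* [10]: there is a countable $H_0\subseteq H$ such that each $h\in H$ is the pointwise limit of a sequence from $H_0$. Such a sequence eventually agrees with $h$ on a given sample, and its errors tend to that of $h$ by dominated convergence. So, for any probability measure $\mu$,

$$\mathrm{haz}_\mu(H[\mathbf x])=\sup\{\mathrm{er}_\mu(h):h\in H_0\cap H[\mathbf x]\}.\tag{1}$$

We may therefore work with countable families, and all events below are measurable.

## 3 A distribution-independent upper bound

A family of sets *shatters* a finite set $B$ if every subset of $B$ is the intersection of $B$ with a member of the family. For $S\subseteq X$, the *VC dimension* $\mathrm{VCdim}(H|S)$ is the supremum of the sizes of the finite subsets of $S$ shattered by $H$. Write $[m]=\{1,\dots,m\}$.

The following is a standard form of the lemma of Sauer [11], Shelah [12], and Vapnik and Chervonenkis [13]. We include the usual induction.

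**Lemma 3.1** *Let $0<t\le1$, and let $k,m\ge0$ be integers. If a family $F$ of subsets of $[m]$ shatters no set of more than $k$ elements, then $|F|\le t^{-k}(1+t)^m$.*

**Proof:** If $m=0$ or $k=0$ then $|F|\le1$, because two distinct sets shatter some singleton. Otherwise, let $F_1$ consist of those $T\subseteq[m-1]$ for which at least one of $T$ and $T\cup\{m\}$ is in $F$, and let $F_2$ consist of those for which both are. If $F_1$ shatters $B$ then so does $F$, and if $F_2$ shatters $B$ then $F$ shatters $B\cup\{m\}$. By induction on $m$,

$$|F|=|F_1|+|F_2|\le\left(t^{-k}+t^{-(k-1)}\right)(1+t)^{m-1}=t^{-k}(1+t)^m.\qquad\square$$

## 4 A distribution-dependent lower bound

The *trace* of a set $A\subseteq X$ on $\mathbf x\in X^m$ is $\{i\in[m]:x_i\in A\}$. For a family $R$ of subsets of $X$, let $\Pi_R(\mathbf x)$ be the number of distinct traces of its members. Write $\mathbf E_m$ for expectation with respect to $\mu^m$.

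The next result contains the idea of the proof. If a sample is likely to miss some large set of the family, then the family has many traces on average.

**Theorem 4.1** *Let $R$ be a countable family of measurable sets, each of $\mu$-measure at least $a>0$. Let $p$ be the $\mu^m$-probability that some member of $R$ contains none of $x_1,\dots,x_m$. Then*

$$\mathbf E_m(\Pi_R(\mathbf x))\ge p\,(1+a)^m.$$

**Proof:** Fix $T\subseteq[m]$, and draw the points $x_i$ with $i\notin T$ first. With probability at least $p$, some member of $R$ contains none of them. Let $A$ be the first such member in a fixed enumeration of $R$. Now draw the other $|T|$ points. By independence, they all fall in $A$ with conditional probability $\mu(A)^{|T|}\ge a^{|T|}$, and in that case the trace of $A$ is exactly $T$. Hence

$$\mathbf E_m(\Pi_R(\mathbf x))=\sum_{T\subseteq[m]}\mu^m\{\mathbf x:T\text{ is a trace}\}\ge\sum_{T\subseteq[m]}p\,a^{|T|}=p\,(1+a)^m.\qquad\square$$

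To compare this with earlier bounds, take $R=\{h\Delta c:h\in H_0,\ \mathrm{er}_\mu(h)>\epsilon\}$. Since $\Pi_R(\mathbf x)\le\Pi_H(\mathbf x)$ and $1+\epsilon\ge2^\epsilon$ for $0<\epsilon<1$, we get

$$\mu^m\{\mathbf x:\mathrm{haz}_\mu(H[\mathbf x])>\epsilon\}\le\mathbf E_m(\Pi_H(\mathbf x))\,2^{-\epsilon m}.$$

This improves the bound $2\,\mathbf E_{2m}(\Pi_H(\mathbf x))\,2^{-\epsilon m/2}$ which [2] extracts from the proof of Blumer *et al.* [4]. That proof, following [13, 7], draws a second sample, uses a tail estimate to show that it meets the missed set often, and then permutes the two samples. Csikós and Mustafa [5] present a folklore alternative for finite set systems, which uses repeated subsampling, Chernoff's bound and a recurrence.

The closest argument we know is in Høgsgaard's analysis of AdaBoost [8]. There every point of the second sample is required to be an error, and one counts the index sets of the pooled sample which could play the part of the second sample. Hanneke and Kontorovich [6] use a related count for support vector machines. In our notation, with a second sample of length $r$, this method gives

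$$p\,a^r\binom{m+r}{r}\le\mathbf E_{m+r}(\Pi_R(\mathbf x)),$$

after which one must choose $r$ and estimate the binomial coefficient.

Our estimate for a single $T$ is the same basic step. The simplification is to apply it to all subsets of the original sample and add the results. There is then no second sample and no length $r$ to choose, and the sum is evaluated exactly. Summing over index sets, with one part of the sample drawn before the other, also recalls the compression bound of Littlestone and Warmuth [9]. We do not know of an earlier statement of Theorem 4.1.

## 5 Polynomial learnability

Ben-David *et al.* [3] showed that $H$ is dd-learnable when $X$ is covered by countably many sets on each of which $H$ has finite VC dimension. Anthony and Shawe-Taylor introduced the following quantitative version of that condition.

**Definition 5.1 ([2])** *The space $H$ has polynomial $X\sigma$-finite dimension with respect to $\mu$ if there are measurable sets $S_1\subseteq S_2\subseteq\cdots$ with union $X$, and constants $C,\beta>0$, such that for all $k\ge1$,*

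$$\mathrm{VCdim}(H|S_k)\le k\qquad\text{and}\qquad\mu(X\setminus S_k)\le Ck^{-\beta}.$$

As in [3, 2], we disregard errors outside a set $S_k$ of nearly full measure. The proof in [2] then shows that half of the examples probably lie in $S_k$, extracts these examples, and passes to the conditional distribution on $S_k$. We avoid those steps by intersecting the error sets with $S_k$, leaving the sample and the distribution unchanged.

**Theorem 5.2** *Polynomial $X\sigma$-finite dimension with respect to $\mu$ implies that $H$ is both dd-learnable and polynomially $\mu$-learnable. More precisely, let $\nu$ be any probability measure on $(X,\Sigma)$, let $\epsilon,\delta\in(0,1)$, and let $k$ satisfy $\nu(X\setminus S_k)\le\epsilon/2$. Then every integer*

$$m>\frac4\epsilon\left(k\ln\frac8\epsilon+\ln\frac1\delta\right)\tag{2}$$

*is a sufficient sample-size for $\nu$.*

**Proof:** Fix a target $c$ and a number $0<a<\epsilon/2$. Let $R$ consist of those sets

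$$(h\Delta c)\cap S_k\qquad(h\in H_0)$$

which have $\nu$-measure at least $a$. If $\mathrm{haz}_\nu(H[\mathbf x])\ge\epsilon$ then, by (1), some consistent $h\in H_0$ has error greater than $a+\epsilon/2$. For this $h$, the set $(h\Delta c)\cap S_k$ belongs to $R$ and contains no sample point.

Suppose the traces of $R$ on a sample $\mathbf x$ shatter $I\subseteq[m]$. Then the points $x_i$ with $i\in I$ are distinct and lie in $S_k$. They are also shattered by $H$, because passing from $h\Delta c$ to $h$ just reverses the labels on the fixed set $c$. So $|I|\le k$, and Lemma 3.1 with $t=\epsilon/8$ gives $\Pi_R(\mathbf x)\le(8/\epsilon)^k(1+\epsilon/8)^m$ for every $\mathbf x$.

Applying Theorem 4.1 to $\nu$ and letting $a$ tend to $\epsilon/2$, we obtain

$$\nu^m\{\mathbf x:\mathrm{haz}_\nu(H[\mathbf x])\ge\epsilon\}\le\left(\frac8\epsilon\right)^k\left(\frac{1+\epsilon/8}{1+\epsilon/2}\right)^m\le\left(\frac8\epsilon\right)^ke^{-\epsilon m/4}.$$

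The last step uses $1+\epsilon/8\le(1+\epsilon/2)(1-\epsilon/4)$, valid for $0<\epsilon\le1$. The right-hand side does not depend on $c$, and is less than $\delta$ whenever (2) holds.

Since the sets $S_k$ increase to $X$, a suitable $k$ exists for every $\nu$ and $\epsilon$. Thus $H$ is dd-learnable. For $\nu=\mu$ we may take $k=\lceil(2C/\epsilon)^{1/\beta}\rceil$, and the right-hand side of (2) is then bounded by a polynomial in $1/\epsilon$ and $\ln(1/\delta)$. $\square$

With $k$ the least admissible index, the sample-size obtained in [2] for $\epsilon<1/4$ is at least $(4/\epsilon)\left(2k\ln(12/\epsilon)+\ln(2/\delta)\right)$. So (2) recovers the quantitative conclusion of that paper as well.

**Example:** A variant of the last example in [2] shows that the resulting dependence on $\epsilon$, of order $\epsilon^{-1-1/\beta}\ln(1/\epsilon)$, is best possible apart from the logarithm. Let $H$ consist of all subsets of the positive integers, and put

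$$\mu(\{j\})=j^{-\beta}-(j+1)^{-\beta}\le\beta j^{-\beta-1}.$$

Definition 5.1 holds with $S_k=[k]$ and $C=1$. For $\epsilon\le1/2$, let $n=\lfloor(2\epsilon)^{-1/\beta}\rfloor$ and $U=\{n,n+1,\dots\}$, so that $\mu(U)\ge2\epsilon$.

If $m\le n^{\beta+1}/(4\beta)$, each point of $U$ appears in the sample with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the sampled points of $U$ have total measure at most $\mu(U)/2$. The unsampled points of $U$ then form a hypothesis which is consistent with the empty target and has error at least $\epsilon$. For $\delta\le1/2$, any sufficient sample-size therefore exceeds $n^{\beta+1}/(4\beta)$, which is of order $\epsilon^{-1-1/\beta}$.
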